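# How strong must weak factors be before their loadings can be inferred?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yan and Zheng (2024) showed that principal component analysis (PCA) permits inference on a factor loading at very small factor strength $\sigma$. Their condition involves the product $d_1d$ of two $\ell_1$-norms of the square root of the noise covariance matrix, which they introduced for technical reasons. We prove that no method can dispense with this product.

We consider a fixed number of factors, bounded loadings of coherence $\nu$, serially independent sub-Gaussian noise with an unknown well-conditioned covariance, and $\sigma^2\gg\max(N,T)/T$. Uniformly valid confidence intervals of length $O(T^{-1/2})$ then exist if and only if $\sigma\gtrsim\sqrt T\min(d_1d\nu,1)$. For one factor with vanishing loadings, $d_1\to\infty$ and $d_1d\ll\min(\sigma^2,1/\nu)$, we find the shortest fixed-length interval with its exact constant. PCA attains it when $d\ll\sigma$.

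For $N\asymp T$ and $\nu\asymp N^{-1/2}$, a uniformly valid interval can have length $O(T^{-1/2})$ under uncorrelated noise if and only if $\sigma\gtrsim\min(d_1d,\,d_1+N^{1/4},\,N^{1/2})$. Finally, a one-factor example with $N=T$ and identity noise covariance shows that PCA needs $\sigma\gg N^{1/6}$ once the linear noise structure is dropped. A clipped, sample-split version needs only $\sigma\to\infty$ there.

## 1 Introduction

The loadings of a factor model measure how strongly each of $N$ units is exposed to a few common shocks over $T$ periods. Classical inference for them (Bai, 2003) assumes pervasive factors, meaning that the smallest singular value $\sigma$ of the loading matrix has order $\sqrt N$. When $N\asymp T$ and $\sigma$ is bounded, PCA is inconsistent (Onatski, 2012). Between these extremes, and with cross-sectionally dependent noise, the strength needed for asymptotic normality was lowered to $N^{1/4}$ by Bai and Ng (2023) and to about $N^{1/6}$ by Choi and Yuan (2024).

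Fan, Yan and Zheng (2024), henceforth FYZ, reached a power of $\log N$. Let $A$ be the symmetric square root of the noise covariance. Let $d_1$ bound the $\ell_1$-norm of its first row, and let $d$ bound the $\ell_1$-norm of every row. For $N\asymp T$, their Corollary 3 gives inference on the first unit's loading when
$$\sigma\gg d_1d\,\log^{3/2}N .$$
This requirement is logarithmic only if $d_1d$ is, and each norm can have order $\sqrt N$ for a well-conditioned covariance. The norms enter their proof through Hölder's inequality, so one might expect a better proof or estimator to replace them by spectral norms.

We show that this is impossible, and determine what can be improved.

1. **The product $d_1d$ is necessary.** Theorem 1 gives the order of the shortest confidence interval for every ratio $N/T$, provided $\sigma^2\gg\max(N,T)/T$. In the one-factor range stated in the abstract, it gives the exact constant: the Hölder bound is attained with constant one.
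2. **The data can verify only part of the assumption.** Take $N\asymp T$ and incoherent loadings. If $d_1$ is bounded and $d$ is unrestricted, a valid interval of length $O(T^{-1/2})$ needs $\sigma\gtrsim N^{1/4}$, even when the noise is in fact i.i.d. Gaussian. Theorem 2 gives matching bounds for all $d_1$ and $d$.
3. **PCA attains the exact constant when $d\ll\sigma$** (Theorem 3). This depends on the linear noise structure of FYZ (Proposition 1).

The lower bounds come from a network with three layers: the unit of interest, a set of hubs, and the units that carry the factor. The matrix $A$ links the first layer to the second and the second to the third. Hence $A^2$ correlates the first unit's noise with the noise of the factor-mimicking portfolio. Reversing the sign of the second link and adjusting the loadings leaves the law of the data exactly unchanged.

Section 2 sets up the model and Section 3 states the main results. Section 4 compares them with earlier conditions, and Section 5 gives two applications. Sections 6 and 7 discuss related work and open questions. The appendices contain the proofs.

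## 2 Model, assumptions, and notation

### 2.1 Model setup

We observe $x_t=Bf_t+\varepsilon_t\in\mathbb R^N$ for $t\le T$, or $X=BF^\top+E$ in matrix form. The loading matrix is $B=(b_1,\dots,b_N)^\top$, and the number $r$ of factors is fixed and known. The covariance $\Sigma$ of $\varepsilon_t$ is unknown, and $A=\Sigma^{1/2}$.

Our target is $\|b_1\|$, the square root of the first unit's systematic risk. It does not depend on the rotation of the factors, so lower bounds for it apply to $b_1$ under any choice of rotation.

### 2.2 Basic assumptions

The first two assumptions are those of FYZ. We fix $K_0\ge2$, so that Gaussian variables are included.

**Assumption 1.** The $f_t$ are independent and centered, with covariance $I_r$ and sub-Gaussian norm at most $K_0$. They are independent of the noise.

**Assumption 2.** $E=AZ$, where the entries of $Z$ are independent and centered, with unit variance and sub-Gaussian norm at most $K_0$.

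Some upper bounds need only the following weaker condition.

**Assumption 2′.** The $\varepsilon_t$ are independent centered vectors with covariance $\Sigma$ and bounded sub-Gaussian norm.

Let $\mathcal P$ be the class of models that satisfy Assumptions 1 and 2 together with
$$\sigma_r(B)\ge\sigma,\qquad \max_i\|b_i\|\le\sigma\nu,\qquad \tfrac12I\preceq A\preceq2I,\qquad \Sigma_{11}\le1,\tag{2.1}$$
$$\|Ae_1\|_1\le d_1,\qquad \|A\|_1\le d.\tag{2.2}$$
By (2.1), the rows of any orthonormal basis $U$ of the column space of $B$ have norm at most $\nu$. The signal-to-noise ratios $\theta,\vartheta_1,\vartheta$ of FYZ correspond to $\sigma,\ \sigma/d_1,\ \sigma/d$.

**Assumption 3.** With $n=\max(N,T)$,
$$\sigma^2T/n\to\infty,\qquad 4r/N\le\nu^2\le\sigma^{-2},\qquad 2\le d_1\le d .$$

It follows that $\sigma,N,T$ and $\sigma\nu\sqrt T$ tend to infinity, and that $\nu\to0$.

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|A\|_1$ for the largest $\ell_1$-norm of a row, and $e_i$ for the coordinate vectors. Put $B^+=(B^\top B)^{-1}B^\top$.

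Constants may depend on $r$, $K_0$, the level $\alpha$, and the constants implicit in hypotheses such as $N\asymp T$. All statements are for large $T$. The symbols $O_p$ and $o_p$ are uniform over the models considered.

## 3 Main results

The PCA estimator is $\widehat B=\widehat U\widehat\Lambda$, where $\widehat U\widehat\Lambda\widehat V^\top$ is the rank-$r$ truncated SVD of $X/\sqrt T$. We also use a variant of the diversified projections of Fan and Liao (2022).

> **Algorithm 1 (clipped PCA).**
>
> **Input:** $X,r,\sigma,\nu$.
>
> 1. Compute the $N\times r$ matrix of leading left singular vectors of the first $T_0=\lceil\sqrt{nT}/\sigma\rceil$ columns of $X$.
> 2. Project each of its rows onto the ball of radius $\nu$, and call the result $W$.
> 3. Put $y_t=W^\top x_t$. Let $S$ and $s_i$ be the averages of $y_ty_t^\top$ and $y_tx_{it}$ over $t>T_0$.
>
> **Output:** $\check b_i=S^{-1/2}s_i$.

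### 3.1 The shortest confidence interval

Define the minimax half-length
$$L_\alpha=\inf\Big\{L:\ \text{some estimator }\widehat\psi\text{ has }\ \mathbb P\big(|\widehat\psi-\|b_1\||\le L\big)\ge1-\alpha\ \text{ throughout }\mathcal P\Big\}.$$
Estimators may use $\sigma,\nu,d_1,d$. Let $\mathrm{cv}_\alpha(y)$ be the $1-\alpha$ quantile of $|\mathcal N(y,1)|$, and put
$$\beta=d_1d\,\nu/\sigma .$$

**Theorem 1.** *Let Assumption 3 hold and fix $\alpha\in(0,1/2)$.*

*(i) We have $L_\alpha\asymp T^{-1/2}+\min\{\beta,\ 1/\sigma,\ \sigma\nu\}$.*

*(ii) If also $r=1$, $\sigma\nu\to0$, $d_1\to\infty$ and $d_1d\ll\min(\sigma^2,1/\nu)$, then*
$$L_\alpha=(1+o(1))\,T^{-1/2}\,\mathrm{cv}_\alpha\big(\sqrt T\beta\big).$$

*The lower bounds use only Gaussian models. The estimator $\min(\|\check b_1\|,\sigma\nu)$ attains the upper bounds, even with Assumption 2′ in place of Assumption 2.*

Since $\sigma\nu\gg T^{-1/2}$, part (i) gives
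$$L_\alpha=O(T^{-1/2})\quad\Longleftrightarrow\quad\sigma\gtrsim\sqrt T\min(d_1d\nu,1).\tag{3.1}$$
For example, take $N\asymp T$, $\nu\asymp N^{-1/2}$ and $d_1=d$. The threshold is $\sigma\asymp d^2$ until $d$ reaches $N^{1/4}$, and from there on the factors must be pervasive. Consistent estimation of the loading space needs only $\sigma\to\infty$. Consistency and inference can therefore be separated by a power of $N$.

In part (ii), the problem is as hard as estimating a normal mean under an unknown bias of size at most $\beta$. The least favorable noise covariances converge to the identity in spectral norm.

### 3.2 The price of not knowing the dependence

An interval of random length could be short when the data look uncorrelated. The next theorem determines how short. Put
$$L_0=\frac1{\sqrt T}\Big(1+\frac1\sigma\min\big\{d_1d,\ d_1+N^{1/4},\ N^{1/2},\ \sigma^2\big\}\Big).$$

**Theorem 2.** *Let Assumption 3 hold with $N\asymp T$ and $\nu\asymp N^{-1/2}$, and fix $\alpha\in(0,1/3)$. Call an interval honest if it covers $\|b_1\|$ with probability at least $1-\alpha$ throughout $\mathcal P$.*

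*(i) There is a Gaussian model in $\mathcal P$ with $\Sigma=I$ under which every honest interval has length at least $cL_0$ with probability at least $1-3\alpha$.*

*(ii) There is an honest interval whose length is $O_p(L_0)$ under every model in $\mathcal P$ for which $\varepsilon_{1t}$ is uncorrelated with the other units' noise.*

When $d_1=d$, the strength needed for length $O(T^{-1/2})$ has three phases:

- It is $d^2$ for $d\le N^{1/8}$.
- It stays at $N^{1/4}$ for $N^{1/8}\le d\le N^{1/4}$.
- It is $d$ for $N^{1/4}\le d\le N^{1/2}$.

The plateau occurs because the link from the first unit to the hubs becomes detectable at Euclidean norm $N^{-1/4}$.

### 3.3 A first-order characterization of PCA

Define
$$\zeta_i=\frac1T\sum_tf_t\varepsilon_{it},\qquad \pi_i=\|U^\top\Sigma e_i\|,\qquad \tau_i=\sum_{j\ge1}(2/\sigma^2)^j\|U^\top\Sigma^{j+1}e_i\| .$$

**Theorem 3.** *Suppose that Assumptions 1–3 and (2.1) hold and that $\sigma\nu\to0$. Condition (2.2) is not required. There is an orthogonal matrix $O$, common to all units, such that for each $i$*
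$$O^\top\widehat b_i=b_i+\zeta_i+B^+\Sigma e_i+O_p\Big(\frac{\tau_i+\nu}{\sigma}\Big)+o_p\Big(\frac1{\sqrt T}+\frac{\pi_i}\sigma\Big).$$

Dependence thus enters through the deterministic bias $B^+\Sigma e_i$, whose norm is at most $\pi_i/\sigma$. Hölder's inequality gives
$$\|U^\top\Sigma^{j+1}e_i\|\le\nu\|\Sigma\|_1^j\|\Sigma e_i\|_1 .$$
This has two consequences.

First, $\sqrt{T/\Sigma_{ii}}\,(O^\top\widehat b_i-b_i)$ is asymptotically standard normal whenever
$$\|\Sigma\|_1\ll\sigma^2\qquad\text{and}\qquad\sqrt T\,\nu\,\|\Sigma e_i\|_1\ll\sigma.\tag{3.2}$$

Second, on $\mathcal P$ we have $\|\Sigma\|_1\le d^2$ and $\|\Sigma e_1\|_1\le d_1d$. In the setting of Theorem 1(ii) with $d\ll\sigma$, the bias is therefore at most $\beta$ and the remainder is $o_p(T^{-1/2}+\beta)$. So PCA attains the exact constant. The condition $d\ll\sigma$ is automatic there when $d_1=d$.

## 4 Comparison with previous work

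**Table 1.** Factor strength for root-$T$ inference on one loading, with $N\asymp T$, $\nu\asymp N^{-1/2}$ and $\sigma\to\infty$.

| Source | Condition | Status |
|---|---|---|
| Bai and Ng (2023) | $\sigma\gg N^{1/4}$ | sufficient |
| Choi and Yuan (2024) | $\sigma\ge N^{1/6+\epsilon}$ | sufficient |
| FYZ | $\sigma\gg d_1d\log^{3/2}N$ | sufficient |
| Theorem 1 | $\sigma\gtrsim\min(d_1d,N^{1/2})$ | necessary and sufficient |
| Theorem 2, length at $\Sigma=I$ | $\sigma\gtrsim\min(d_1d,\,d_1+N^{1/4},N^{1/2})$ | necessary and sufficient |

The first two papers use different dependence assumptions and allow serial correlation. Three points complete the comparison with FYZ.

- **What can be removed.** For general $N$ and $T$, their Corollary 3 asks for $\sigma\gg d_1d\,(n/T)\log^{3/2}n$. When $\nu\asymp N^{-1/2}$ and $\sigma\nu\to0$, Theorem 3 needs only $\sigma\gg d_1d\sqrt{T/N}+d+\sqrt{n/T}$. The logarithms disappear, and for $N\gg T$ the gain is a power of $N/T$. Their results are non-asymptotic and allow growing $r$, while ours do not.

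- **What must be added.** That corollary, as stated in the October 2024 version, cannot hold for all $T\gg N$. Take $r=1$, $T=N^2$, $d_1=d=2$, $\nu=2/\sqrt N$ and $\sigma=\log^2N$. Its hypotheses hold with error level tending to zero, and its matching factor is $\pm\|F\|/\sqrt T$. It would imply $L_\alpha=O(1/N)$, whereas Theorem 1 gives $L_\alpha\asymp1/(\sqrt N\log^2N)$. A condition involving $\sqrt T\nu$ is missing. The remainder in their Theorem 1 does contain the corresponding term.

- **The lower bounds are worst-case given $d_1$ and $d$.** They do not apply when $\Sigma$ is known to be sparse. For example, let $\Sigma=I+\mathrm{Adj}/(4\sqrt D)$, where $\mathrm{Adj}$ is the adjacency matrix of a $D$-ary tree of depth $h$ and $D$ is fixed. The nonzero terms of the binomial series for a root-to-leaf entry of $A$ share one sign. Hence $\|A\|_1\gtrsim h^{-3/2}(\sqrt D/4)^h$, which exceeds $N^{1/2-\epsilon}$ for large $D$. Yet in the regime of Table 1, (3.2) needs only $\sigma\to\infty$. Tessera (2011) gives a related example for inverses.

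## 5 Applications in econometrics

### 5.1 Screening all units

Empirical work often reports an interval for every asset. The next result bounds how many of these intervals can be affected by dependence.

**Corollary 1.** *Let Assumptions 1–3 hold with $N\asymp T$, $\nu\asymp N^{-1/2}$ and $\sigma\nu\to0$.*

*(i) Assume (2.1) only, and let $\epsilon\to0$. Outside a set of $O(N/(\epsilon\sigma)^2)$ units, $\sqrt{T/\Sigma_{ii}}\,(O^\top\widehat b_i-b_i)$ is asymptotically standard normal.*

*(ii) There are constants $c,C>0$ with the following property. Fix $K\ge1$ and suppose $d_1^2\ge CK\sigma$. Then $\mathcal P$ contains two models with the same law whose values of $\|b_i\|$ differ by at least $cK/\sqrt T$ on $\lfloor N/(K\sigma)^2\rfloor$ units.*

Thus PCA is valid for all but a vanishing fraction of units, with no $\ell_1$ condition. The order $N/\sigma^2$ of the exceptional set cannot be reduced by any method.

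### 5.2 Common idiosyncratic volatility

Idiosyncratic variances of stock returns move together (Herskovic et al., 2016). Assumption 2 excludes a common volatility shock, while Assumption 2′ allows one that is independent over time.

**Proposition 1.** *Let Assumptions 1, 2′, 3 and (2.1) hold with $r=1$, $N=T$, $\Sigma=I$, $\nu\asymp N^{-1/2}$ and $\sigma\nu\to0$. Align the sign of each estimator with $B$.*

*(i) Always, $\sqrt T(\check b_1-b_1)\Rightarrow\mathcal N(0,1)$. The same holds for $\widehat b_1$ if $\sigma\gg N^{1/6}$.*

*(ii) There is such a model, with i.i.d. noise vectors and $\|B\|=\sigma$, in which*
$$\widehat b_1-b_1=\zeta_1+\frac1{8\sigma^3}+o_p(T^{-1/2}+\sigma^{-3}).$$

In this example all three signal-to-noise ratios of FYZ equal $\sigma$. Their logarithmic threshold for PCA therefore cannot be extended to general sub-Gaussian noise vectors. We do not claim that the example meets the assumptions of Choi and Yuan (2024), where the same exponent appears.

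## 6 Other related works

Approximate factor models go back to Chamberlain and Rothschild (1983), and it is well known that they are identified only in the limit. Theorem 1 measures the remaining ambiguity for one unit. The closest lower bounds we know are those of Zhu (2019). They concern entries of the common component under i.i.d. noise, where the obstacle is an unknown number of factors. Liao et al. (2026) study PCA under linear noise using the local laws of Knowles and Yin (2017), with polynomially growing strength. We know of no earlier lower bound in terms of the norms (2.2).

Several of our tools are borrowed. The critical value $\mathrm{cv}_\alpha$ comes from Donoho (1994) and Armstrong and Kolesár (2018). Theorem 2(i) combines the testing argument of Low (1997) with the second-moment method (Ingster and Suslina, 2003). Theorem 2(ii) follows the risk-estimation approach of Robins and van der Vaart (2006). Clipped eigenvectors appear in Barigozzi and Cho (2020) and Fan and Liao (2022). Lemma 3 is a resolvent estimate of the kind proved by Hachem et al. (2013).

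## 7 Conclusions and discussions

For a fixed number of factors and a given unit, the $\ell_1$-norms in the loading theory of FYZ are necessary for every estimator, while its logarithms are not. Its linear noise structure matters for PCA but can be dropped for clipped PCA.

We have not found the exact constant for $r>1$ or for Theorem 2. The adaptive length when $N\not\asymp T$ and the effect of serial dependence also remain open.

## Appendix A. Proof of Theorem 1

We use two standard facts throughout.

- Under Assumption 2′, $\|E\|\le C\sqrt n$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1).
- Perturbing a rank-$r$ matrix $M_0$ by $M_1$ changes its leading singular subspaces by $O(\|M_1\|/\sigma_r(M_0))$ (Wedin, 1972).

### A.1 Some useful lemmas

Put $M=\lceil\nu^{-2}\rceil$, so that $rM\le N/4+r$. We describe all lower-bound models with one loading column $b$. For $r>1$, append $r-1$ columns equal to $\sigma/\sqrt M$ on further disjoint blocks of $M$ coordinates, and zero elsewhere. This affects none of the arguments.

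**Lemma 1.** *Let the integers $n_0,m\ge1$ and the number $a\ge0$ satisfy*
$$n_0+m\le N/2,\qquad\rho:=\nu\sqrt{n_0}\le1,\qquad a^2\le\min(1/18,\ \sigma^2\rho/4),\qquad 2a\le\sigma^2\nu\sqrt m .$$
*There are two Gaussian models satisfying (2.1), with the same law of $X$, in which each of the first $n_0$ units has loading $\sigma\nu/2\mp\delta$. Here*
$$\delta=\frac{a^2\sqrt{1-\rho^2/4}}{(1+2a^2)\,\sigma\sqrt{n_0}}\le\frac{\sigma\nu}4 .$$
*In both models, rows $n_0+1,\dots,n_0+m$ of $A$ have $\ell_1$-norm at most $1+a(1+\rho)(1+2\rho)/(\nu\sqrt m)$. All other rows have $\ell_1$-norm at most $1+a(1+\rho)\sqrt{m/n_0}$.*

*Proof.* Let $e,h,k$ be the normalized indicator vectors of consecutive blocks of sizes $n_0,m,M$. With $\sin\phi=\rho/2$ and $\cos\phi>0$, put
$$v=k\cos\phi+e\sin\phi,\qquad e'=e\cos\phi-k\sin\phi,\qquad p_\pm=a(e'\pm v).$$
The vectors $v,e',h$ are orthonormal. Define
$$A_\pm=\frac{I+p_\pm h^\top+hp_\pm^\top}{\sqrt{1+2a^2}},\qquad g=\frac{2ah+a^2e'}{1+2a^2},\qquad b_\pm=\sigma v\mp g/\sigma .$$
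Since $(1+2a^2)A_\pm^2=I+2(p_\pm h^\top+hp_\pm^\top)+p_\pm p_\pm^\top+2a^2hh^\top$, we get
$$A_+^2-A_-^2=2(vg^\top+gv^\top)=b_-b_-^\top-b_+b_+^\top .$$
So the two covariances of $x_t$ coincide.

As $\|p_\pm\|\le1/3$, the eigenvalues of $A_\pm$ lie in $[1/2,2]$. Also $\Sigma_{11}\le1$, and $\|b_\pm\|\ge v^\top b_\pm=\sigma$.

The entries of $b_\pm$ on the first block are as claimed. On the second block their absolute values are at most $2a/(\sigma\sqrt m)\le\sigma\nu$. On the third they are at most
$$\sigma\nu(\cos\phi+a^2\sigma^{-2}\sin\phi)\le\sigma\nu(\cos\phi+\tfrac12\sin^2\phi)\le\sigma\nu .$$

Finally, the coefficients of $p_\pm$ on $e$ and $k$ are at most $a(1+\rho)$ in absolute value. The row bounds follow from $n_0\le M$ and $\sqrt{n_0}+\sqrt M\le(1+2\rho)/\nu$. ∎

**Lemma 2.** *Suppose that Assumptions 1, 2′, 3 and (2.1)–(2.2) hold. In Algorithm 1 put $J=W^\top B$ and $\widetilde W=WJ^{-\top}$. Put also $\widetilde S=J^{-1}SJ^{-\top}$ and $\widetilde s=J^{-1}s_1$. Let $\zeta$ be the average of $f_t\varepsilon_{1t}$ over $t>T_0$, and let $\mu=\widetilde W^\top\Sigma e_1$. Then*
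$$\|\widetilde W\|\le(1+o_p(1))/\sigma,\qquad\|\mu\|\le(1+o_p(1))\min(\beta,4/\sigma),$$
$$\widetilde S=I+O_p(T^{-1/2}+\sigma^{-2}),\qquad\widetilde s=b_1+\zeta+\mu+O_p\big((\sigma\nu+\sigma^{-1})T^{-1/2}\big).$$
*Moreover, $\check b_1=O\widetilde S^{-1/2}\widetilde s$ with $O$ orthogonal.*

*Proof.* Assumption 3 gives $T_0\to\infty$, $T_0/T\to0$ and $\sigma^2T_0/n\to\infty$. By the two standard facts, the matrix in step 1 is within $o_p(1)$ of $UO_0$ in Frobenius norm, for some orthogonal $O_0$. Clipping is a contraction and fixes the rows of $UO_0$, so the same holds for $W$.

Hence $\|J^{-1}\|$ and $\|\widetilde W\|$ are at most $(1+o_p(1))/\sigma$. The rows of $\widetilde W$ have norm at most $(1+o_p(1))\nu/\sigma$. The bounds $\|\Sigma e_1\|_1\le d_1d$ and $\|\Sigma\|\le4$ now control $\mu$.

We have $J^{-1}y_t=f_t+\widetilde W^\top\varepsilon_t$. Given the first $T_0$ columns, $\widetilde S$ and $\widetilde s$ are averages of independent terms, with means $I+\widetilde W^\top\Sigma\widetilde W$ and $b_1+\mu$. The summands of $\widetilde S$ have bounded variance, and those of $\widetilde s-\zeta$ have variance $O(\|b_1\|^2+\sigma^{-2})$. Chebyshev's inequality gives both expansions.

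Finally, $O=S^{-1/2}J\widetilde S^{1/2}$ is orthogonal. ∎

### A.2 Proof of the theorem

*Step 1: upper bounds.* Lemma 2 yields
$$O^\top\check b_1=b_1+\zeta+\mu+O_p(\sigma\nu T^{-1/2}+\nu/\sigma)+o_p(T^{-1/2}+\|\mu\|).\tag{A.1}$$
We have $\nu/\sigma\le\min(\beta,1/\sigma)$. Truncation at $\sigma\nu$ does not increase the error and bounds it by $\sigma\nu$. This proves the upper bound in (i).

In (ii), the remainder in (A.1) is $o_p(T^{-1/2}+\beta)$. The bias $\mu$ depends only on the first $T_0$ columns, so it is independent of $\zeta$. By Lyapunov's theorem, $\sqrt T\zeta$ is asymptotically $\mathcal N(0,\Sigma_{11})$.

For $|y|\le L$, the probability $\mathbb P(|\mathcal N(y,w^2)|\le L)$ is nonincreasing in both $|y|$ and $w$. Since $\mathrm{cv}_\alpha(y)\ge y$ and $\mathrm{cv}_\alpha(y)\asymp1+y$, the upper bound follows.

*Step 2: choosing the network.* Replace $d_1$ and $d$ by their minima with $\sigma^2/2$. This shrinks $\mathcal P$, leaves $\min(d_1d,\sigma^2)$ unchanged, and has no effect in (ii). Take $n_0=1$ and
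$$\lambda_1=\frac{d_1-1}{1+\nu},\qquad\lambda_2=\frac{(d-1)\nu}{(1+\nu)(1+2\nu)},$$
$$a^2=\min\Big\{\lambda_2\sqrt{\lambda_1^2-\tfrac1{18}},\ \tfrac1{18},\ \tfrac{\sigma^2\nu}4\Big\},\qquad m=\lceil a^2/\lambda_2^2\rceil .$$
Then
$$a/\sqrt m\le\lambda_2\le\sigma^2\nu/2,\qquad a^2m\le a^4/\lambda_2^2+a^2\le\lambda_1^2,\qquad m\le\lambda_1/\lambda_2+1\lesssim\sqrt N .$$
So Lemma 1 applies, and both models lie in $\mathcal P$.

The models have the same law, and their targets are $2\delta$ apart. As $\alpha<1/2$, every feasible half-length satisfies
$$L\ge\delta\asymp\min\{\beta,1/\sigma,\sigma\nu\}.$$
In (ii), we have $a\to0$ and $\delta=(1+o(1))\beta$.

*Step 3: adding sampling error.* Suppose that $a\to0$, and let $(\widehat\psi,L)$ be feasible. Fix $K>0$. Draw a uniform sign $\eta$ and an independent $x\sim\mathcal N(K^2/\sqrt T,K^2/T)$, and consider the model $(b_\eta+xe_1,A_\eta)$. It lies in $\mathcal P$ when $0\le x\le\sigma\nu/4$. This event has probability tending to $\Phi(K)$, where $\Phi$ is the standard normal distribution function.

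For fixed $x$, the two covariances of the observations dominate $I/4$ and differ by $O(|x|/\sigma)$ in Frobenius norm. For $x=O(T^{-1/2})$, the Kullback–Leibler divergence between the two laws of $X$ is therefore $O(\sigma^{-2})$.

At a cost $o(1)$ in total variation, we may thus generate the data from $(b_++xe_1,A_+)$ whatever the value of $\eta$. Then
$$1-\alpha\le\Phi(-K)+o(1)+\mathbb P\big(|\widehat\psi-\sigma\nu/2-x+\eta\delta|\le L\big).$$

Condition on $(X,F)$. The sign $\eta$ is still uniform and independent of $x$, and $x$ is Gaussian with variance
$$w^2=\Big(T/K^2+(A_+^{-2})_{11}\sum_tf_{1t}^2\Big)^{-1}=\frac{1+o_p(1)}{T(1+K^{-2})}.$$
For $\xi\sim\mathcal N(y,w^2)$ and $L\ge\delta$,
$$\mathbb P(|\xi-\delta|\le L)+\mathbb P(|\xi+\delta|\le L)=\mathbb P(|\xi|\le L-\delta)+\mathbb P(|\xi|\le L+\delta).$$
The right side is largest at $y=0$. Hence the conditional coverage is at most $\mathbb P(|\mathcal N(\delta,w^2)|\le L)$.

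Letting $T\to\infty$ and then $K\to\infty$ gives
$$\mathbb P\big(|\mathcal N(\sqrt T\delta,1)|\le\sqrt TL\big)\ge1-\alpha-o(1).$$
The density of $|\mathcal N(y,1)|$ is bounded below near $\mathrm{cv}_\alpha(y)$, uniformly in $y$. Therefore $\sqrt TL\ge\mathrm{cv}_\alpha(\sqrt T\delta)-o(1)$.

As $\mathrm{cv}_\alpha$ is 1-Lipschitz, this proves the lower bound in (ii). The same step with $a=0$ and $m=1$ gives $L\gtrsim T^{-1/2}$ in general, which completes (i). ∎

## Appendix B. Proof of Theorem 2

### B.1 The lower bound

As in Appendix A, we may assume $d\le\sigma^2/2$. Now $M\asymp N$. Let $k$ be the normalized indicator of $M$ coordinates other than the first, and let $P_0$ be the Gaussian model with $b=\sigma k$ and $\Sigma=I$.

Suppose that a mixture of models in $\mathcal P$, all with $\|b_1\|=\delta$, is within total variation $\alpha$ of $P_0$. Then an honest interval contains both $0$ and $\delta$ with $P_0$-probability at least $1-3\alpha$. We give three such alternatives. The largest of their gaps $\delta$ has order $L_0$.

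*Step 1: sampling error.* Take $b=\sigma k+cT^{-1/2}e_1$ and $\Sigma=I$. The Kullback–Leibler divergence is at most $c^2/2$, even if $F$ is observed. This gives $\delta\asymp T^{-1/2}$.

The other two alternatives come from one family. For a unit vector $h\perp e_1,k$ and scalars $x,y,\gamma\ge0$, put $g=ye_1+\gamma h$ and
$$b=\sigma k-g/\sigma,\qquad\Sigma=I+x(e_1h^\top+he_1^\top)+gk^\top+kg^\top-gg^\top/\sigma^2 .$$
Then $|b_1|=y/\sigma$, $\|b\|\ge\sigma$, $\Sigma_{11}\le1$, and
$$bb^\top+\Sigma=I+\sigma^2kk^\top+x(e_1h^\top+he_1^\top).\tag{B.1}$$

*Step 2: a direct link.* Take $x=\gamma=0$ and $y=c\min(d_1\nu,1,\sigma^2\nu)$. The matrix $A-I$ acts on the span of $e_1,k$ and has norm $O(y)$. The first row of $A$ has $\ell_1$-norm at most $1+Cy\sqrt M$, and the others at most $1+Cy$.

For small $c$ the model lies in $\mathcal P$, and its law is $P_0$ by (B.1). This gives
$$\delta\asymp\min(d_1,\sqrt N,\sigma^2)/(\sigma\sqrt N).$$

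*Step 3: hidden hubs.* Let $\gamma>0$ be a small constant, and put
$$m=\big\lceil\max(M/d^2,\sqrt N)\big\rceil,\qquad x=\gamma\min\big(d_1/\sqrt m,\ N^{-1/4},\ \sigma^2\nu\big).$$
Take $m$ disjoint blocks of $q=\lfloor N/(2m)\rfloor$ unused coordinates. Independently in each block, let $h$ have one nonzero entry $\pm m^{-1/2}$, with uniform position and sign.

Put $\Delta=\Sigma-I$. For $0\le y\le x\gamma$ we have $\|\Delta\|\lesssim\gamma$ and $\|\Delta e_1\|\lesssim x$. The binomial series $A=I+\Delta/2-\Delta^2/8+\cdots$ gives
$$k^\top Ae_1=y/2-x\gamma/8+O(x\gamma^2).$$
By continuity, some $y\in[x\gamma/8,x\gamma]$ makes this zero. This value does not depend on $h$.

With this choice, $(A-I)e_1$ lies in the span of $e_1,h$ and has norm $O(x)$. For small $\gamma$,
$$\|Ae_1\|_1\le1+Cx\sqrt m\le d_1 .$$
Every other row has $\ell_1$-norm at most $1+C\gamma\sqrt{M/m}\le d$. Also $y/\sigma\le\sigma\nu$ and $\gamma/(\sigma\sqrt m)\le d\nu/\sigma\le\sigma\nu$. So each model lies in $\mathcal P$, with
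$$\delta\asymp\min(d_1d,N^{1/4},\sigma^2)/(\sigma\sqrt N).$$

It remains to bound the $\chi^2$-divergence of the mixture from $P_0$. Let $h'$ be an independent copy of $h$, and put $E_h=e_1h^\top+he_1^\top$. Gaussian integration and (B.1) give
$$1+\chi^2=\mathbb E\det(I-x^2E_hE_{h'})^{-T/2}=\mathbb E(1-x^2h^\top h')^{-T}\le e^{Tx^4}\Big(1+\frac{\cosh(Tx^2/m)-1}q\Big)^m .$$
We have $Tx^2\le C\gamma^2\sqrt N\le m$ and $mq\ge N/4$. The right side is thus at most $e^{C\gamma^4}$, and the total variation is at most $\alpha$ for small $\gamma$. ∎

### B.2 The upper bound

*Step 1: bounding the error by a residual covariance.* Run Algorithm 1 on the first half of the sample. Define
$$w=WS^{-1}s_1=\widetilde W\widetilde S^{-1}\widetilde s,\qquad\varrho=B^\top(e_1-w)=b_1-\widetilde S^{-1}\widetilde s .$$
By Lemma 2, $\|\varrho\|=O_p(T^{-1/2}+\|\mu\|)$. With probability tending to one, we also have
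$$\big|\|\check b_1\|-\|b_1\|\big|\le2\|\varrho\|+O_p(T^{-1/2}),\qquad\|w\|\le2\nu+2\|B\varrho\|/\sigma^2.\tag{B.2}$$

Put $\Sigma_x=BB^\top+\Sigma$, $P=I-e_1e_1^\top$ and $q=P\Sigma_x(e_1-w)$. With $a_1=\sqrt{\Sigma_{11}}$,
$$(A+a_1I)(A-a_1I)e_1=P\Sigma e_1=q-PB\varrho+P\Sigma w .$$
If $\varrho\ne0$, let $u=B\varrho/\|B\varrho\|$, so that $\|u\|_\infty\le\nu$. Multiply the identity by $u^\top(A+a_1I)^{-1}$ and use $I\preceq A+a_1I\preceq3I$. This gives
$$(1/3-\nu)\|B\varrho\|\le2d_1\nu+\|q\|+4\|w\| .$$
Combining this with (B.2), we obtain
$$\sigma\|\varrho\|\le\|B\varrho\|\lesssim d_1\nu+\|q\|.\tag{B.3}$$

*Step 2: estimating $\|q\|$.* On the second half of the sample, put $\xi_t=(x_{1t}-w^\top x_t)Px_t$. Let $\widehat Q$ be the average of $\xi_s^\top\xi_t$ over $s\ne t$.

Given the first half, the $\xi_t$ are independent with mean $q$. Since $\|\varrho\|+\|w\|=o_p(1)$, sub-Gaussianity gives $\mathrm{Cov}(\xi_t)\preceq CP\Sigma_xP$ with probability tending to one. Also $\|B\|_F^2\le N\sigma^2\nu^2\lesssim\sigma^2$. Thus $\widehat Q$ has conditional mean $\|q\|^2$ and variance
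$$O\big(\sigma^2\|q\|^2/T+(\sigma^4+N)/T^2\big).$$
With $\widehat q=\max(\widehat Q,0)^{1/2}$, it follows that
$$\widehat q-\|q\|=O_p\big(\sigma T^{-1/2}+N^{-1/4}\big).$$

*Step 3: the interval.* Center the interval at $\min(\|\check b_1\|,\sigma\nu)$, with half-length
$$C_\alpha\Big[T^{-1/2}+\sigma^{-1}\min\big\{d_1d\nu,\ 1,\ \sigma^2\nu,\ d_1\nu+\widehat q+N^{-1/4}\big\}\Big].$$
It is honest for large $C_\alpha$, by (A.1), (B.2), (B.3) and Step 2.

If $P\Sigma e_1=0$, then $\|\mu\|=O_p(\nu/\sigma)$, so $\|\varrho\|=O_p(T^{-1/2})$. Hence $\|q\|\le\|B\varrho\|+4\|w\|=O_p(\sigma T^{-1/2})$, and the length is $O_p(L_0)$. ∎

## Appendix C. Proof of Theorem 3

Put $Y=E/\sqrt T$, with columns $Y_t$, and $\Gamma=YY^\top$. Choose $R=C_0n/T\ge1$ so that the event $\mathcal E=\{\|\Gamma\|\le R\}$ has probability tending to one. Define
$$G(z)=(I-\Gamma/z)^{-1},\qquad\rho(z)=\mathrm{tr}(\Sigma G(z))/(Tz).$$

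### C.1 A useful lemma

**Lemma 3.** *For deterministic unit vectors $a,u$, let $D(z)=(1-\rho)\,a^\top\Gamma Gu-a^\top\Sigma Gu$. Then*
$$\mathbb E\Big[1_{\mathcal E}\sup_{|z|\ge4R}|D(z)|\Big]\lesssim T^{-1/2}.$$

*Proof.* First take a non-real $z$ with $|z|=2R$, and put $\omega=|z|/|\mathrm{Im}\,z|$. Let $G_t$ be $G$ with column $t$ removed, and let $\kappa_t=(1-Y_t^\top G_tY_t/z)^{-1}$. We have $\|G\|,\|G_t\|\le\omega$. Also $|\kappa_t|\le\omega$, because $|\mathrm{Im}(z-Y_t^\top G_tY_t)|\ge|\mathrm{Im}\,z|$.

The Sherman–Morrison formula gives
$$G-G_t=z^{-1}\kappa_tG_tY_tY_t^\top G_t,\qquad Y_t^\top G=\kappa_tY_t^\top G_t .$$
Put $\Delta_t=Y_t^\top G_tY_t/z-\rho$. The entries of $Z$ are independent, so $Y_t^\top G_tY_t$ has conditional variance $O(N\omega^2/T^2)$ given $G_t$. Using also $|z|\gtrsim n/T$ and $\mathbb E\|Y_t\|^4\lesssim(N/T)^2$, we get
$$\|(G-G_t)u\|_{L^2}+\|\Delta_t\|_{L^2}\lesssim\omega^3T^{-1/2}.\tag{C.1}$$

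Let $\chi_t=a^\top(Y_tY_t^\top-\Sigma/T)G_tu$. Since $(1-\rho)\kappa_t=1+\kappa_t\Delta_t$,
$$D=\sum_t\kappa_t\Delta_t(a^\top Y_t)(Y_t^\top G_tu)+\frac1T\sum_ta^\top\Sigma(G_t-G)u+\sum_t\chi_t .$$
By Hölder's inequality and (C.1), the first two sums are $O(\omega^5T^{-1/2})$ in $L^1$.

For the third sum, $\mathbb E|\chi_t|^2\lesssim\omega^2/T^2$. For $s\ne t$, let $\chi_t^{(s)}$ be $\chi_t$ with column $s$ also removed. Both $\chi_t$ and $\chi_t^{(s)}$ have mean zero over $Y_t$. Hence, using (C.1) again,
$$|\mathbb E\chi_s\overline{\chi_t}|=\Big|\mathbb E(\chi_s-\chi_s^{(t)})\overline{(\chi_t-\chi_t^{(s)})}\Big|\lesssim\omega^6T^{-3}.$$
Altogether, $\mathbb E|D(z)|\lesssim\omega^5T^{-1/2}$.

On $\mathcal E$, the function $(1-4R^2/z^2)^5D(z)$ is holomorphic for $|z|>R$, including at infinity. On the circle $|z|=2R$ its modulus is $32\,\omega^{-5}|D(z)|$. By Poisson's formula, $\sup_{|z|\ge4R}|D(z)|$ is at most a constant times the average of $\omega^{-5}|D|$ over that circle. Taking expectations finishes the proof. ∎

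### C.2 Proof of the theorem

*Step 1: iterating the lemma.* Work on $\mathcal E$ with real $z\ge\sigma^2/2$, where $\rho=o(1)$. Fix a deterministic unit vector $u$ in the column space of $B$, and put $\varphi_j=e_i^\top\Sigma^j\Gamma Gu$. From $G=I+\Gamma G/z$,
$$(1-\rho)\varphi_j=e_i^\top\Sigma^{j+1}u+\varphi_{j+1}/z+D_j .$$
Lemma 3 gives $\mathbb E[1_{\mathcal E}\sup_z|D_j|]\lesssim4^jT^{-1/2}$, and $|\varphi_j|\le2R\,4^j$. We sum the recursion and let $u$ run through an orthonormal basis. Uniformly in $z\ge\sigma^2/2$, this yields
$$e_i^\top\Gamma G(z)U=e_i^\top\Sigma U+o_p(\pi_i)+O_p(\tau_i+T^{-1/2}).\tag{C.2}$$

*Step 2: an exact identity.* Choose $U$ so that $BF^\top/\sqrt T=U\Lambda V^\top$ is an SVD; (C.2) is unaffected by this choice. Put $H=V^\top\widehat V$, with columns $h_j$. Then $\widehat B=U\Lambda H+Y\widehat V$.

For $j\le r$, the singular vectors satisfy
$$\widehat\lambda_j\widehat u_j=U\Lambda h_j+Y\widehat v_j,\qquad\widehat\lambda_j\widehat v_j=V\Lambda U^\top\widehat u_j+Y^\top\widehat u_j.\tag{C.3}$$
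Multiply the second equation by $Y$ and substitute the first. This gives
$$Y\widehat v_j=G(\widehat\lambda_j^2)\,(YVp_j+\Gamma Uq_j),\qquad p_j=\Lambda U^\top\widehat u_j/\widehat\lambda_j,\quad q_j=\Lambda h_j/\widehat\lambda_j^2.\tag{C.4}$$
We have $\|Y\|=o_p(\sigma)$, so Weyl's inequality gives $\widehat\lambda_j\ge(1-o_p(1))\sigma$. Projecting (C.3) on $V$ and on $U$ then shows
$$p_j=h_j+o_p(1),\qquad q_j=\Lambda^{-1}p_j+o_p(1/\sigma)=\Lambda^{-1}h_j+o_p(1/\sigma).$$

Since $F$ is independent of $E$,
$$\mathbb E\big[\|e_i^\top\Gamma^kYF\|^2/T\mid E\big]\le r\|\Gamma\|^{2k}\Gamma_{ii}/T .$$
We have $\Gamma_{ii}=O_p(1)$ and $F^\top F/T=I+O_p(T^{-1/2})$. Summing the Neumann series gives
$$\sup_{z\ge\sigma^2/2}\|e_i^\top(G(z)-I)YV\|=o_p(T^{-1/2}).$$
Together with (C.2) and (C.4), this shows that
$$\widehat b_i^\top=e_i^\top\big(U\Lambda+YV+\Sigma U\Lambda^{-1}\big)H+O_p(\tau_i/\sigma)+o_p(T^{-1/2}+\pi_i/\sigma).\tag{C.5}$$

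*Step 3: $H$ is nearly orthogonal.* Put $t_0=\mathrm{tr}\,\Sigma/T=o(\sigma^2)$. For a unit vector $x\in\mathbb R^T$, the coordinates of $Zx$ are independent and sub-Gaussian, with unit variance. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$\mathbb P\big(\big|\|AZx\|^2-\mathrm{tr}\,\Sigma\big|>s\big)\le2e^{-c\min(s^2/N,\,s)} .$$
Taking $s=C\sqrt{nT}$ and a $1/4$-net of size $9^T$, we obtain $\|Y^\top Y-t_0I\|=O_p(\sqrt{n/T})$.

With $\Pi=I-VV^\top$, (C.3) gives
$$(\widehat\lambda_j^2-t_0)\Pi\widehat v_j=\Pi Y^\top U\Lambda h_j+\Pi(Y^\top Y-t_0I)\widehat v_j .$$
Here $\|Y^\top U\|=O_p(1)$ and $\|\Lambda h_j\|\le\widehat\lambda_j+\|Y\|$. Therefore $\|\Pi\widehat V\|=O_p(1/\sigma)$, and $H^\top H=I+O_p(\sigma^{-2})$.

*Step 4: conclusion.* Let $Q=V^\top F/\sqrt T$, so that $Q^\top Q=I+O_p(T^{-1/2})$. The transpose of the leading term in (C.5) is
$$H^\top\big(Qb_i+Q^{-\top}\zeta_i+Q^{-\top}B^+\Sigma e_i\big).$$
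Replace $H$ and $Q$ by their orthogonal polar factors. This changes the first summand by $O_p(\nu/\sigma+\sigma\nu T^{-1/2})$ and the others by $o_p(T^{-1/2}+\pi_i/\sigma)$. Since $\sigma\nu\to0$, the theorem follows. ∎

## Appendix D. Proofs for Section 5

*Proof of Corollary 1.* (i) By Minkowski's inequality,
$$\Big(\sum_i(\pi_i+\tau_i)^2\Big)^{1/2}\le\sum_{j\ge0}(2/\sigma^2)^j\,4^{j+1}\sqrt r\lesssim1 .$$
So $\pi_i+\tau_i\le\epsilon\sigma/\sqrt T$ for all but $O(T/(\epsilon\sigma)^2)$ units. Apply Theorem 3 and Lyapunov's theorem to those units.

(ii) Use Lemma 1 with $n_0=\lfloor N/(K\sigma)^2\rfloor$, $m=\lceil\sqrt{n_0M}\rceil$ and $a^2=1/18$. Then $\rho\asymp1/(K\sigma)$ and $m\asymp N/(K\sigma)$, so its hypotheses hold for large $T$. Both row bounds are $O(\sqrt{K\sigma})$, and $\delta\asymp K/\sqrt N$. ∎

*Proof of Proposition 1.* The claim for $\check b_1$ follows from (A.1) with $d_1=d=2$.

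For PCA, note that $\|Y\|=O_p(1)$ when $N=T$. Step 3 of Appendix C therefore holds without the Hanson–Wright inequality, and only (C.2) used Assumption 2. With $u=B/\|B\|$, replace (C.2) by
$$e_1^\top\Gamma G(z)u=u_1+O_p(T^{-1/2})+z^{-1}e_1^\top\Gamma^2u+O_p(\sigma^{-4}).$$
Steps 2–4 then give
$$\widehat b_1-b_1=\zeta_1+\|B\|^{-3}e_1^\top\Gamma^2u+o_p(T^{-1/2}+\sigma^{-3}).$$
Since $\|\Gamma\|=O_p(1)$, this proves (i).

For (ii), let $B=\sigma u$, where $u$ is the normalized indicator of $M$ coordinates other than the first. Draw i.i.d. uniform signs $\eta_t$, and let
$$\varepsilon_t\mid\eta_t\ \sim\ \mathcal N\Big(0,\ I+\eta_t\big[\tfrac12I+\tfrac14(e_1u^\top+ue_1^\top)\big]\Big).$$
This noise is sub-Gaussian with covariance $I$. We have
$$e_1^\top\Gamma^2u=T^{-2}\sum_{s,t}(\varepsilon_{1s}\varepsilon_s)^\top\big((u^\top\varepsilon_t)\varepsilon_t\big).$$

The two vectors in each product have the orthogonal means $e_1$ and $u$, and covariances of bounded spectral norm. The terms with $s\ne t$ therefore contribute mean zero and variance $O(1/T+N/T^2)$.

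For $s=t$, use $\|\varepsilon_t\|^2/T=1+\eta_t/2+O_{L^2}(T^{-1/2})$. By the law of large numbers, these terms converge in probability to $\mathbb E[(\eta_t/4)(1+\eta_t/2)]=1/8$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics* 235.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

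Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.* 117.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Herskovic, B., Kelly, B., Lustig, H. and Van Nieuwerburgh, S. (2016). The common factor in idiosyncratic volatility: quantitative asset pricing implications. *J. Financial Economics* 119.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

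Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Tessera, R. (2011). The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. *Monatsh. Math.* 164.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
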